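# Weight decay gives one-hidden-layer networks an adversarial robustness of $d^{1/6}$ on the Gaussian cube

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the task that Gao et al. used to exhibit feature compression: the inputs are the $2^d$ points $Az$, where $A$ is a square Gaussian matrix and $z\in\{\pm1\}^d$, and the label is $z_d$. They showed that the interpolating linear network tolerates perturbations of size $O(1)$, while the optimal classifier tolerates order $\sqrt d$. We determine the robustness of the non-linear network that weight decay selects. Every one-hidden-layer ReLU network that fits these data with nearly minimal weights has worst-case robustness radius $d^{1/6+o(1)}$. It is polynomially more robust than every linear classifier and polynomially less robust than the optimal one. For the lower bound, we recover a discarded feature from periodic functions of the retained features. For the upper bound, we construct a distribution on one class that no single neuron can distinguish well from its mirror image.

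## 1 Introduction

Neural network (NN) classifiers often change their decisions under perturbations much smaller than the distance between the classes. The feature compression hypothesis [1, 2] attributes this to decisions that use only a small part of the features separating the classes.

Gao et al. [1, Theorem 6] give a concrete instance. Let $A$ be a $d\times d$ matrix with independent $\mathcal N(0,1)$ entries, and let
$$C_{\pm1}=\{Az:\ z\in\{\pm1\}^d,\ z_d=\pm1\}.$$
These classes are at distance $\Theta(\sqrt d)$. A linear network that outputs the labels exactly must compute $(A^{-1}x)_d$, and a perturbation of size $O(1)$ fools it. For non-linear networks, [1] gives an analysis in terms of gradient angles, and experiments at $d=12$ and $d=17$ that show similar fragility. It does not determine which non-linear network a training objective prefers.

In this paper, we ask how robust the one-hidden-layer ReLU network with the smallest weights is on these data. Two answers seem plausible. The data are symmetric and linearly separable, which suggests a linear solution and a radius near $1$. On the other hand, the training set is complete and the width is unrestricted, which suggests $\sqrt d$. Neither is correct.

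| Classifier | Robustness radius |
|---|---|
| Interpolating linear network [1] | $O(1)$ |
| Any linear network, or any one-hidden-layer network without hidden biases (Theorem 3) | $O(\log^{3/2}d)$ |
| One-hidden-layer network with nearly minimal weights (Theorem 1) | $d^{1/6+o(1)}$ |
| Minimum-distance classifier [1] | $\Theta(\sqrt d)$ |

Section 2 states the results. Section 3 constructs a network with small weights, Section 4 constructs the attack, and Section 5 explains the exponent.

**Related works** Lyu et al. [3] proved that on symmetric, linearly separable data, maximum-margin two-layer leaky ReLU networks without biases are linear. Our data satisfy their assumptions on the data, yet hidden biases enlarge the margin by a factor $d^{1/6-o(1)}$. Vardi et al. [4], Frei et al. [5] and Li et al. [6] proved that gradient methods lead to non-robust two-layer networks. Our result differs in three ways: 1) their data consist of nearly orthogonal points or clusters, whereas ours are exponentially many strongly correlated points; 2) they study gradient methods and KKT points, whereas we treat all near-minimizers of the weight norm, with unpenalized biases; 3) our networks are provably far more robust than any linear rule.

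Closest in method, Ardeshir et al. [7] determined the order of the smallest weight norm [8] that fits parity on the full cube. They showed that networks using many directions beat ridge functions. In our problem the label is linear, and the difficulty comes from the small singular values of $A$. Papailiopoulos [9] gives an efficient detector for the same model under random noise, while our perturbations are adversarial. To our knowledge, no polynomial improvement over the linear margin, and no polynomial gap from $\sqrt d$, was known for minimum-weight ReLU networks on this task.

Several tools come from elsewhere. Section 3 uses Stein's identity uniformly over a subspace, as in estimation from non-linear observations [10], and averages of cosines, as in lattice decoding [11]. Lemma 7 is a variant of Taqqu's bounds for functions of weakly correlated Gaussians [12]. Truncating the expansion of a product is a standard device in pseudorandomness [13].

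**Notations** A *network* is a function
$$f(x)=b_0+\sum_j a_j(\langle w_j,x\rangle+b_j)_+$$
with finitely many neurons, together with its parameters. Its *weight* is $\mathcal W(f)=\sum_j|a_j|\|w_j\|$. This is the minimum of the weight decay penalty $\frac12\sum_j(a_j^2+\|w_j\|^2)$ over rescalings of the neurons. The network *fits* the data if $z_df(Az)\ge1$ for all $z$, and $\mathcal W_*$ is the infimum of the weights of fitting networks. The robustness radius is
$$r(f)=\inf\{\|\Delta\|:\ z_df(Az+\Delta)\le0\text{ for some }z\in\{\pm1\}^d\}.$$
Norms are Euclidean or operator norms unless marked. Constants $C$ may change from line to line and may depend on a fixed parameter $\epsilon$. The notation $\tilde O$ also hides powers of $\log d$. We take $d$ large, and "with high probability" means with probability tending to $1$.

## 2 Weight decay selects a robustness radius of $d^{1/6}$

**Theorem 1.** *Fix $0<\epsilon\le1/100$. With high probability, the following hold.*

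- *Some network with at most $d^5$ neurons fits the data and has weight at most $Cd^{-1/6}\log^4d$.*
- *There is a perturbation $\Delta$, depending only on $A$ and $\epsilon$, with $\|\Delta\|\le Cd^{1/6+\epsilon}$ and the following property. Every fitting network of any width with $\mathcal W(f)\le d^{-1/6+\epsilon/3}$ has $f(x+\Delta)\le-1/2$ for some $x\in C_{+1}$.*

*Consequently $\mathcal W_*=d^{-1/6+o(1)}$, and every fitting network with $\mathcal W(f)\le d^{\epsilon/4}\mathcal W_*$ satisfies*
$$d^{1/6-\epsilon}\le r(f)\le Cd^{1/6+\epsilon}.$$

**Remarks:** By universal approximation, wide enough networks attain every radius below the optimal one. The remaining gap of $d^{1/3}$ is therefore caused by the preference for small weights.

**Proof.** The first claim is Theorem 4. For the second, take $\bar x$ and $X$ from Theorem 5 and put $\Delta=-2\bar x$. The point $x=\bar x+X$ lies in $C_{+1}$, so $-\bar x-X\in C_{-1}$. By Theorem 5,
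$$\mathbb Ef(x+\Delta)=\mathbb Ef(-\bar x+X)\le\mathbb Ef(-\bar x-X)+\tilde O(d^{-\epsilon/6})\le-1+o(1).$$
Finally, $f$ is $\mathcal W(f)$-Lipschitz, so every fitting network has $r(f)\ge1/\mathcal W(f)$. Together with the two claims, this gives $\mathcal W_*\ge C^{-1}d^{-1/6-\epsilon}$ and both bounds on $r(f)$. $\square$

The usual link between weak regularization and margins [14] turns this into a statement about the training objective.

**Corollary 2.** *With high probability the following holds for every width at least $d^5$ and every $0<\lambda\le e^{-2d}$. If the objective*
$$2^{-d}\sum_z\log\big(1+e^{-z_df(Az)}\big)+\frac\lambda2\sum_j(a_j^2+\|w_j\|^2)$$
*is within a factor $2$ of its infimum at $f$, then $r(f)=d^{1/6+o(1)}$.*

**Proof.** Let $B=Cd^{-1/6}\log^4d$ and $T=\log(1/(\lambda B))\ge2d$. Multiplying the network of Theorem 1 by $T$ and balancing its neurons gives objective at most $e^{-T}+\lambda BT=\lambda B(1+T)$. Hence $\mathcal W(f)\le2B(1+T)$, and each logarithm in the sum is at most $2^{d+1}(1+T)e^{-T}\le\frac12e^{-T/2}$. So $z_df(Az)\ge T/2$ for all $z$. Thus $2f/T$ fits with weight at most $5B$, and Theorem 1 applies. $\square$

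We now collect the random matrix facts we need. Write $A=U\operatorname{diag}(s_1,\dots,s_d)O^T$ with $s_1\le\dots\le s_d$ and $O$ Haar distributed. Let $R$ be an independent copy of the triangular factor in the QR decomposition of a standard Gaussian matrix. Then $\Gamma=OR$ is standard Gaussian. Let $\Gamma_p$ consist of its first $p$ columns, and let $P_p$ project onto their span. This is also the span of the first $p$ columns of $O$.

With high probability $\|A\|,\|\Gamma\|\le3\sqrt d$, and for all $\log^3d\le p\le d/2$:

- **(F1)** $C^{-1}p/\sqrt d\le s_p\le Cp/\sqrt d$.
- **(F2)** $p/(2d)\le(P_p)_{dd}\le2p/d$, and $|(P_p)_{jd}|\le\sqrt p\log d/d$ for $j<d$.
- **(F3)** Every row of $(I-P_p)A^{-1}$ has norm at most $\log d/\sqrt p$.

Szarek [15] proved that (F1) holds for each $p\le d/2$ with probability at least $1-Ce^{-p^2/C}$. Fact (F2) follows from concentration on the sphere. Indeed, $(P_p)_{dd}$ is the squared norm of $p$ coordinates of a uniform unit vector, and $((P_p)_{jd})_{j<d}$ is rotation invariant with squared norm at most $(P_p)_{dd}$. For (F3), the squared norm of row $j$ is $\sum_{l>p}O_{jl}^2/s_l^2$, and $\max O_{jl}^2\le C\log d/d$.

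The singular values of a $p\times s$ standard Gaussian matrix lie in $\sqrt p\pm(\sqrt s+t)$ with probability at least $1-2e^{-t^2/2}$ [16, Corollary 5.35]. A union bound gives:

- **(F4)** In a standard Gaussian matrix with $p$ columns and at most $d$ rows, with probability at least $1-d^{-3}$, every submatrix of $s\le p$ rows has all singular values in $\sqrt p\pm C\sqrt{s\log d}$.

Let $\mathbf e_d$ be the last basis vector. For $\log^3d\le K\le d/2$, (F1) and (F2) show that $u=P_K\mathbf e_d/(P_K)_{dd}$ satisfies
$$u_d=1,\qquad\max_{j<d}|u_j|\le\frac{2\log d}{\sqrt K},\qquad\|Au\|\le C\sqrt K.\tag{1}$$

**Theorem 3.** *With high probability, $r(f)\le C\log^{3/2}d$ for every affine function $f$ and every network whose hidden biases vanish.*

**Proof.** Take $K=\lceil\log^3d\rceil$ in (1). Then $Au$ is a convex combination of points of $C_{+1}$. In both cases $\ell(x)=f(x)-f(-x)$ is linear. If $r(f)>\|Au\|$, then $\ell(x-Au)>0$ for all $x\in C_{+1}$. Taking the convex combination gives $0>0$. $\square$

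## 3 Periodic features restore what compression discards

**Theorem 4.** *With high probability, some network with at most $d^5$ neurons and weight at most $Cd^{-1/6}\log^4d$ fits the data.*

**Proof.** Put $K=\lceil d^{1/3}\rceil$, $k=\lceil d^{2/3}/\log^2d\rceil$ and $q=P_K\mathbf e_d$. Define the linear features
$$y(x)=(I-P_k)A^{-1}x,\qquad\ell(x)=\big((I-P_K)A^{-1}x\big)_d,$$
and the function
$$F(x)=\frac1\pi\sum_{j=1}^dq_j\sin(\pi y_j)-\frac{\ell}{d}\sum_{j=1}^d\cos(\pi y_j).$$

We first show that $F$ classifies every data point. Let $x=Az$ and $t=P_kz$, so that $y=z-t$ and $\ell=z_d-\langle q,t\rangle$. Each $z_j$ is an odd integer. Hence $\sin\pi y_j=\sin\pi t_j$ and $\cos\pi y_j=-\cos\pi t_j$. With $c(t)=\frac1d\sum_j\cos\pi t_j$,
$$F(Az)=z_d\,c(t)+\Big[\frac1\pi\sum_jq_j\sin\pi t_j-c(t)\langle q,t\rangle\Big].\tag{2}$$

Let $\gamma_j$ be the rows of $\Gamma_k$, and put $\varepsilon_0=C\sqrt{k\log d/d}$. With high probability $\|\Gamma_k^T\Gamma_k/d-I\|\le\varepsilon_0$, and for all $\|\xi\|\le2$,
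$$\Big|\frac1d\sum_j\cos\pi\langle\gamma_j,\xi\rangle-e^{-\pi^2\|\xi\|^2/2}\Big|\le\varepsilon_0,\qquad
\Big\|\frac1{\pi d}\sum_j\gamma_j\sin\pi\langle\gamma_j,\xi\rangle-e^{-\pi^2\|\xi\|^2/2}\xi\Big\|\le\varepsilon_0.$$
Indeed, the subtracted terms are the expectations, the second by Stein's identity. The summands are independent and subgaussian in every fixed direction. Take a union bound over a $1/d$-net of $\xi$ and a $1/2$-net of directions, and use that both expressions are $O(1)$-Lipschitz in $\xi$.

Write $t=\Gamma_k\xi$ and $q=\Gamma_k\zeta$. Since $\|t\|\le\sqrt d$ and $\|q\|^2\le2K/d$, we have $\|\xi\|\le2$ and $\|\zeta\|\le C\sqrt K/d$. Both terms in the bracket of (2) therefore equal
$$d\langle\zeta,\xi\rangle e^{-\pi^2\|\xi\|^2/2}+O(\sqrt K\varepsilon_0).$$
As $\sqrt K\varepsilon_0=o(1)$, we get $z_dF(Az)\ge e^{-2\pi^2}-o(1)$ for every $z$.

We next convert $F$ into a network. On the data, $|\ell|\le L:=3\sqrt K$. Fix a smooth odd $2\pi$-periodic function equal to the identity on $[-1,1]$. Its sine coefficients satisfy $|\beta_l|\le Cl^{-4}$, and on the data
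$$\ell\cos\pi y_j=\frac L2\sum_{l\ge1}\beta_l\big[\sin(l\ell/L+\pi y_j)+\sin(l\ell/L-\pi y_j)\big].$$
Discard the terms with $l>d$. Replace each remaining sine by its piecewise linear interpolant on $[-R_l,R_l]$, where $R_l=l+4\log d$, with mesh about $1/d$ and constant extension. Treat the terms $\sin\pi y_j$ in the same way, with $l=0$. Each interpolant is bounded by $1$. It is a constant plus $O(dR_l)$ ReLUs whose coefficients have absolute sum $O(R_l)$. This uses $O(d^4)$ neurons in all.

At a data point, the indices with $|t_j|\le\log d$ contribute a total error $o(1)$. There are fewer than $k$ other indices, because any $k$ rows of $\Gamma_k$ form a matrix of norm at most $C\sqrt{k\log d}$ by (F4). Each contributes an error $O(L/d+|q_j|)$. By (F2), these errors sum to $\tilde O(k\sqrt K/d+K/d)=o(1)$.

By (F3) and $\|q\|_1\le2\sqrt K\log d$, the weight is at most
$$CL\sum_l|\beta_l|R_l\Big(\frac{l\log d}{L\sqrt K}+\frac{\log d}{\sqrt k}\Big)+C\|q\|_1\frac{\log^2d}{\sqrt k}\le Cd^{-1/6}\log^4d.$$
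Multiplying by $2e^{2\pi^2}$ gives a fitting network. $\square$

## 4 One perturbation fools every network with small weights

**Theorem 5.** *Fix $0<\epsilon\le1/100$. With high probability there are a point $\bar x$, depending only on $A$ and $\epsilon$, and a random vector $X$ such that:*

- *$\|\bar x\|\le Cd^{1/6+\epsilon}$, and $\bar x+X$ always lies in $C_{+1}$;*
- *for every network $f$ and every $x_0\in\mathbb R^d$,*
$$|\mathbb Ef(x_0+X)-\mathbb Ef(x_0-X)|\le\tilde O(d^{1/6-\epsilon/2})\,\mathcal W(f).$$

**Remarks:** To move the centre of $C_{+1}$ close to the origin, we must bias the bits $z_j$. Biased bits are skewed, and a neuron can detect skewness. We correlate the bits with a Gaussian vector that $A$ nearly annihilates, so that each bit becomes nearly symmetric once this vector is subtracted.

The proof occupies this section. Put
$$n=d-1,\quad K=\lceil d^{1/3+2\epsilon}\rceil,\quad k=\lceil d^{2/3+\epsilon}\rceil,\quad\delta=\frac{2\log d}{\sqrt K},\quad D=\lceil500/\epsilon\rceil.$$
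Write the vector in (1) as $u=(m,1)$, so that $\|m\|_\infty\le\delta$. Let $\bar x=Au$, and let $A'$ consist of the first $n$ columns of $A$. We will take $X=A'(z-m)$ for a random $z\in\{\pm1\}^n$. The first claim then holds automatically. Note that $\delta\sqrt k=\tilde O(d^{1/6-\epsilon/2})$.

### The distribution of one bit

Let $\mathbf g=(g,h)$ be standard Gaussian in $\mathbb R^2$. The symbol $[l;\beta]$ denotes any function of $\mathbf g$ that has $L^2$ norm at most $C\beta$ and is orthogonal to all polynomials of degree less than $l$. Let $\sigma_2=1/100$, define $\sigma_1>0$ by $\sigma_1^2+\sigma_2^2=1/3$, and put
$$t=\sigma_1g+\sigma_2h,\qquad\kappa=\sqrt e\,(\sigma_1\sin g+\sigma_2\sin h).$$
Then $|\kappa|\le0.97$. Also $\kappa-t=[3;1]$, because it is odd and $\mathbb E[g\sin g]=e^{-1/2}$.

**Lemma 6.** *There are an odd function $\bar\chi$ and an even function $\bar\nu$, both bounded by $C\log d$, with the following property. For $|\mu|\le\delta$, $z=\pm1$ and $\theta\in\mathbb R$, let*
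$$\rho_\mu(z,\mathbf g)=\tfrac12\big[1+\mu\bar\chi(g)+z(\kappa+\mu\bar\nu(g))\big],\qquad G_{\mu,\theta}(\mathbf g)=\sum_{z=\pm1}\rho_\mu(z,\mathbf g)e^{i\theta(z-\mu-t)}.$$
*Then*
$$G_{\mu,\theta}=\mathbb EG_{\mu,\theta}+[D;\delta]+[3;|\theta|]+[1;\theta^2+d^{-100}],\tag{3}$$
$$G_{\mu,\theta}-G_{-\mu,\theta}=O(\delta^3|\theta|^3+d^{-100})+[D;\delta]+[4;\delta|\theta|]+[1;\delta\theta^2+d^{-100}],\tag{4}$$
*where the first term on the right of (4) does not depend on $\mathbf g$.*

**Proof.** Let $\gamma(\theta)=e^{-\sigma_1^2\theta^2/2}$ and $b(\theta)=\sum_{l=1,2}\sigma_l\sinh(\sigma_l\theta)$. Choose a function $\psi$ that is an even polynomial on $[-1,1]$ and zero elsewhere, such that
$$M(\theta):=\int\psi(s)\cos(\theta s)\,ds=\frac{\theta\gamma(\theta)}{\sin\theta}+O(|\theta|^D)\quad\text{as }\theta\to0.$$
This only prescribes finitely many moments of $\psi$. Let $q$ be the density of $s=\sigma_1g$, and let $\tilde\kappa=\sum_{l=1,2}\sigma_le^{\sigma_l^2/(2\sigma_1^2)}\sin(\sigma_lg/\sigma_1)$. With derivatives taken in $s$, define
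$$\chi=\frac{q'(s)+\frac12[\psi(s-1)-\psi(s+1)]}{q(s)},\qquad\nu=\frac{(\tilde\kappa q)'(s)+\frac12[\psi(s-1)+\psi(s+1)]}{q(s)}.$$
Then $\chi$ is odd, $\nu$ is even, and both are $O(1+|g|)$. Let $\bar\chi,\bar\nu$ equal $\chi,\nu$ for $|g|\le\log d$ and vanish elsewhere. This truncation changes $G_{\mu,\theta}$ by at most $d^{-100}$ in $L^2$. So it suffices to prove (3) and (4) with $\chi,\nu$ in place of $\bar\chi,\bar\nu$.

Integration by parts and the identity $\mathbb E[\sin(ag)\sin(a'g)]=e^{-(a^2+a'^2)/2}\sinh(aa')$ give
$$\mathbb E[\chi\sin\theta s]=M\sin\theta-\theta\gamma,\qquad\mathbb E[\nu\cos\theta s]=M\cos\theta+\theta\gamma b.\tag{5}$$
The first expression is $O(|\theta|^{D+1})$, so $\chi=[D;1]$. The second equals
$$\gamma\cdot\big(1+(\sigma_1^2+\sigma_2^2-\tfrac13)\theta^2+O(\theta^4)\big)=\gamma+O(\theta^4),$$
so $\nu-1=[4;1]$.

We also have $\mathbb E[\kappa e^{-i\theta t}]=-ie^{-\theta^2/6}b$. Substitute this and (5) into
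$$\mathbb EG_{\mu,\theta}=e^{-i\mu\theta}\,\mathbb E\big[\big((1+\mu\chi)\cos\theta+i(\kappa+\mu\nu)\sin\theta\big)e^{-i\theta t}\big].$$
The terms containing $M$ cancel, leaving
$$\mathbb EG_{\mu,\theta}=e^{-i\mu\theta}(1+i\mu\theta)\,e^{-\theta^2/6}(\cos\theta+b\sin\theta).$$
Hence $|\mathbb EG_{\mu,\theta}-\mathbb EG_{-\mu,\theta}|\le C|\mu\theta|^3$.

Finally, expand the exponential in $G_{\mu,\theta}$ to first order:
$$G_{\mu,\theta}=1+\mu\chi+i\theta(\kappa-t-\mu^2\chi)+i\theta\mu(\nu-1-t\chi)+R_\mu.$$
The bounds $|e^{ia}-1-ia|\le a^2/2$ and $|e^{ia}-1|\le|a|$ give $|R_\mu|+|\partial_\mu R_\mu|\le C\theta^2(1+|\mathbf g|)^3$. Since $t\chi=[4;1]$, both claims follow on separating $R_\mu$ from its mean. $\square$

The function $\rho_\mu$ is positive and $\mathbb E\sum_z\rho_\mu=1$. In particular $\mathbb E|G_{\mu,\theta}|\le1$.

### The distribution of all the bits

Let $p_0=\lceil d^{0.8}\rceil$, and let $\Gamma'$ consist of columns $K+1,\dots,K+p_0+1$ of $\Gamma$. Using only the last row of $\Gamma'$, choose orthonormal vectors $q_1,\dots,q_{p_0}$ orthogonal to that row, with $q_l$ supported on the first $l+1$ coordinates. The last row of $\Gamma'[q_1,\dots,q_{p_0}]$ vanishes. Its other rows form a standard Gaussian matrix $H$ that is independent of $m$.

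Let $H_p$ consist of the first $p$ columns of $H$. Padded with a zero, these columns lie in the range of $P_{K+p+1}$. So (F1) gives
$$\|A'H_p\|\le Cp\qquad(K\le p\le p_0).\tag{6}$$

Let $V$ be $H_k$ with its rows normalized to unit vectors $v_j$, and let $V_S$ consist of the rows in $S$. Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^k$, and put $\mathbf g_j=(g_j,h_j)=(\langle v_j,\xi\rangle,\langle v_j,\xi'\rangle)$. With high probability:

- **(V1)** $\|V\|\le C\sqrt{d/k}$ and $\|V-H_k/\sqrt k\|=\tilde O(\sqrt d/k)$.
- **(V2)** $\|V_SV_S^T-I\|\le\sqrt{|S|/k}\,\log d$ whenever $|S|\le k/\log^3d$.
- **(V3)** $\|V\omega\|_4\le C\|\omega\|$ for all $\omega$.
- **(V4)** $\mathbb E_\xi\exp\big(4|\sum_jm_j\bar\chi(g_j)|\big)\le\exp(\tilde O(\delta^2d))$.

The first two follow from (F4) and $\|H\|\le3\sqrt d$. For (V3), let $\|\omega\|=1$. By (V2), the largest $\lfloor k/\log^3d\rfloor$ entries of $V\omega$ have norm at most $2$. The other entries are therefore $\tilde O(k^{-1/2})$, and their fourth powers sum to $\tilde O(d/k^2)$. For (V4), fix $m$ and $\xi$ and average over $V$. The summands are independent, symmetric and bounded by $C\delta\log d$. Hoeffding's lemma, followed by Markov's inequality, gives the claim.

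We now fix all the matrices, assuming these events and (F4) for every $H_p$. Define the law of $z\in\{\pm1\}^n$ by
$$\mathbb P(z)=\frac1Z\,\mathbb E_{\xi,\xi'}\prod_{j=1}^n\rho_{m_j}(z_j,\mathbf g_j),$$
where $Z$ normalizes. For $\theta\in\mathbb R^n$, let $\varphi(\theta)=\mathbb Ee^{i\langle\theta,z-m\rangle}$. Our goal is to show that $\varphi(A'^Tw)$ is nearly real for every short vector $w$.

### Moderate frequencies

For $F\in L^2$ and $x\in\mathbb C^2$, let $\widehat F(x)=\mathbb E[F(\mathbf g)e^{x\cdot\mathbf g-x\cdot x/2}]$, with the bilinear dot product. This transform sends the normalized Hermite polynomial of multi-index $a$ to $x^a/\sqrt{a!}$. By the Cauchy–Schwarz inequality, if $F=[l;\beta]$ with $1\le l\le D$, then
$$|\widehat F(x)|\le C\beta|x|^le^{|x|^2/2},\qquad|\nabla\widehat F(x)|\le C\beta(1+|x|)|x|^{l-1}e^{|x|^2/2}.\tag{7}$$

**Lemma 7.** *Let $T$ and $(\mathbf g_j)_{j\in S}$ be centred and jointly Gaussian, and put $\alpha_j=\mathbb E[T\mathbf g_j]$. Suppose that $(\mathbf g_j)_{j\in S}$ has covariance $I+N$, where $\|N\|\le\eta^2/2$ and $\eta(1+|\alpha_j|)\le1/10$ for all $j$. If $F_j=[l_j;\beta_j]$ with $1\le l_j\le D$, then*
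$$\Big|\mathbb E\Big[e^{iT}\prod_{j\in S}\big(F_j(\mathbf g_j)-\widehat F_j(i\alpha_j)\big)\Big]\Big|\le e^{-\mathbb ET^2/2}\prod_{j\in S}C(1+|\alpha_j|)e^{|\alpha_j|^2/2}\beta_j\,\eta(\eta+|\alpha_j|)^{l_j-1}.$$

**Proof.** Let $Y\sim\mathcal N(0,\eta^2I+N)$ and $Y'\sim\mathcal N(0,\eta^2I)$ be independent. For all $E_j\in L^2$,
$$\mathbb E\Big[e^{iT}\prod_jE_j(\mathbf g_j)\Big]=e^{-\mathbb ET^2/2}\,\mathbb E\prod_j\widehat E_j(i\alpha_j+Y_j+iY_j').$$
For $E_j(\mathbf g)=e^{ia_j\cdot\mathbf g}$, both sides equal $\exp(-\frac12\mathbb ET^2-a\cdot\alpha-\frac12a^T(I+N)a)$. These functions span a dense subspace, and both sides are continuous in each $E_j\in L^2$. On the left, the density of $\mathcal N(0,I+N)$ relative to $\mathcal N(0,I)$ is square integrable. On the right, $|\widehat E(x)|\le\|E\|_{L^2}e^{|x|^2/2}$. This proves the identity.

Apply it to $E_j=F_j-\widehat F_j(i\alpha_j)$ and take absolute values. The density of $(Y,Y')$ is at most $2^{4|S|}$ times that of independent $\mathcal N(0,2\eta^2)$ coordinates, under which the expectation factorizes. Bound each factor by the gradient estimate in (7), along the segment starting at $i\alpha_j$. $\square$

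**Lemma 8.** *If $\|\theta\|\le\log^2d$ and $\|V^T\theta\|\le\log^2d$, then*
$$|\operatorname{Im}\varphi(\theta)|\le\tilde O\big(\delta\|V^T\theta\|+\delta k^{-1/4}\|\theta\|\big)+d^{-80}.$$

**Proof.** Let $\omega=V^T\theta$ and $T=\sum_j\theta_j(\sigma_1g_j+\sigma_2h_j)$. Then $\mathbb ET^2=\|\omega\|^2/3$ and $\alpha_j=\langle v_j,\omega\rangle(\sigma_1,\sigma_2)$. By (V3), $\sum_j|\alpha_j|^4\le C\|\omega\|^4$. Put
$$G_j^\pm=G_{\pm m_j,\theta_j},\qquad J^\pm=\mathbb E\Big[e^{iT}\prod_jG_j^\pm(\mathbf g_j)\Big].$$
Then $J^+=Z\varphi(\theta)$. Since $\rho_{-\mu}(-z,-\mathbf g)=\rho_\mu(z,\mathbf g)$, we have $J^-=\overline{J^+}$. With $c_j^\pm=\widehat{G_j^\pm}(i\alpha_j)$, expand
$$J^\pm=\sum_{S\subseteq[n]}\tau_S^\pm,\qquad\tau_S^\pm=\prod_{j\notin S}c_j^\pm\cdot\mathbb E\Big[e^{iT}\prod_{j\in S}\big(G_j^\pm(\mathbf g_j)-c_j^\pm\big)\Big].$$

*The constant factors.* Let $B=\{j:|\alpha_j|>d^{-1/100}\}$. Then $|B|\le d^{1/20}$, so (V2) gives $\sum_{j\in B}|\alpha_j|^2\le\mathbb ET^2+o(1)$. By (3) and (7),
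$$\sum_{j\notin B}|c_j^\pm-\mathbb EG_j^\pm|\le C\sum_{j\notin B}\big(\delta|\alpha_j|^D+|\theta_j||\alpha_j|^3+(\theta_j^2+d^{-100})|\alpha_j|\big)=o(1).\tag{8}$$
Let $\Lambda_j=e^{|\alpha_j|^2/2}$ on $B$, and $\Lambda_j=\max(1,|c_j^+|,|c_j^-|)$ off $B$. Using $\mathbb E|G_j^\pm|\le1$, we obtain
$$|c_j^\pm|\le\Lambda_j,\qquad e^{|\alpha_j|^2/2}\le2\Lambda_j,\qquad e^{-\mathbb ET^2/2}\prod_j\Lambda_j\le2.\tag{9}$$

*Small sets.* Let $s_0=\lfloor d^{2/3}\rfloor$. For $1\le s\le s_0$, put $\eta_s^2=2\sqrt{s/k}\log d$. Then $\eta_s=\tilde O(d^{-\epsilon/4})$ and $\eta_s^D\le d^{-100}$. By (V2), Lemma 7 applies to every set of size $s$ with $\eta=\eta_s$.

The term $\tau_S$ is linear in each function $G_j$. Insert (3), and for differences replace $G_j^+$ by $G_j^-$ one index at a time, using (4). Lemma 7 and (9) give
$$\sum_{|S|=s}|\tau_S^\pm|\le\frac{2U_s^s}{s!},\qquad\sum_{|S|=s}|\tau_S^+-\tau_S^-|\le\frac{2W_0U_s^s}{s!}+\frac{2W_sU_s^{s-1}}{(s-1)!},\tag{10}$$
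and $|\tau_\emptyset^+-\tau_\emptyset^-|\le2W_0$. Here $U_s$ sums the bound for one factor in $S$ over its index:
$$U_s=\tilde O\Big(\eta_s\sum_j\big[\delta(\eta_s+|\alpha_j|)^{D-1}+|\theta_j|(\eta_s+|\alpha_j|)^2+\theta_j^2+d^{-100}\big]\Big)=\tilde O(\sqrt d\,\eta_s^3+\eta_s).$$
The quantities $W_s$ and $W_0$ account for the replaced index, when it lies in $S$ and outside $S$ respectively:
$$W_s=\tilde O\Big(\delta\eta_s\sum_j\big[(\eta_s+|\alpha_j|)^{D-1}+|\theta_j|(\eta_s+|\alpha_j|)^3+\theta_j^2\big]\Big)+d^{-95},$$
$$W_0=\sum_j\frac{|c_j^+-c_j^-|}{\Lambda_j}\le C\delta\sum_j\big[\delta^2|\theta_j|^3+|\alpha_j|^D+|\theta_j||\alpha_j|^4+\theta_j^2|\alpha_j|\big]+d^{-95}.$$

Since $k^{3/4}\ge d^{1/2+3\epsilon/4}$, we have $U_s=o(s)$ uniformly in $s$, and $\sqrt d\,\eta_s^4+\eta_s=\tilde O(sk^{-1/4})$. Also $\delta^2\le k^{-1/4}$. Write $\mathcal E=\delta\|\omega\|+\delta k^{-1/4}\|\theta\|$. Then $W_s\le\tilde O(s\mathcal E)+d^{-90}$ and $W_0\le\tilde O(\mathcal E)+d^{-90}$. Summing (10) gives
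$$\sum_{1\le|S|\le s_0}|\tau_S^\pm|=o(1),\qquad\sum_{|S|\le s_0}|\tau_S^+-\tau_S^-|\le\tilde O(\mathcal E)+Cd^{-90}.\tag{11}$$

*Large sets.* Fix a sign and omit it. Consider the polynomial
$$Q(y)=\sum_Sy^{|S|}\tau_S=\mathbb E\Big[e^{iT}\prod_j\big(c_j+y(G_j-c_j)\big)\Big].$$
We have $|G_j-(1\pm m_j\bar\chi(g_j))|\le C|\theta_j|(1+|\mathbf g_j|)$. For complex $|y|=2$, the $j$-th factor therefore has modulus at most
$$|1\pm ym_j\bar\chi(g_j)|\cdot\big(1+C|\theta_j|(1+|\mathbf g_j|)\big)\cdot\big(1+C|c_j-1|\big).$$
We bound the three products over $j$ separately.

- The first is at most $\exp\big(2|\sum_jm_j\bar\chi(g_j)|+\tilde O(\delta^2d)\big)$.
- The second is at most $\exp\big(C\|\theta\|(\sqrt d+\|V\|\|(\xi,\xi')\|)\big)$, whose $L^2$ norm is $e^{\tilde O(\sqrt d)}$.
- The third is $e^{\tilde O(\sqrt d)}$. Off $B$, use (8) and $|\mathbb EG_j-1|\le C|\theta_j|$. On $B$, use (9).

By the Cauchy–Schwarz inequality and (V4), $|Q(y)|\le e^{\tilde O(\delta^2d+\sqrt d)}=e^{o(s_0)}$. Cauchy's coefficient estimate now gives
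$$\Big|\sum_{|S|>s_0}\tau_S\Big|\le2^{-s_0}e^{o(s_0)}\le d^{-100}.\tag{12}$$

At $\theta=0$ we have $\tau_\emptyset=1$, so (11) and (12) show that $Z=1+o(1)$. For general $\theta$ they bound $2Z|\operatorname{Im}\varphi(\theta)|=|J^+-J^-|$ as claimed. $\square$

### All frequencies

**Lemma 9.** *If $\|\theta\|_\infty\le\pi/2$ and $|\varphi(\theta)|\ge d^{-80}$, then $\|\theta\|\le C\sqrt{\log d}$ and $\|V^T\theta\|\le C\log d$.*

**Proof.** We can sample $z$ as follows. Draw $\xi$ with density $Z^{-1}\prod_j(1+m_j\bar\chi(g_j))$ relative to the Gaussian law, and draw an independent standard Gaussian $\xi'$. Then draw the bits independently with means
$$\zeta_j=\frac{\kappa(\mathbf g_j)+m_j\bar\nu(g_j)}{1+m_j\bar\chi(g_j)}\in[-0.98,0.98].$$
Thus $|\varphi(\theta)|=|\mathbb E\prod_j(\cos\theta_j+i\zeta_j\sin\theta_j)|\le e^{-\|\theta\|^2/C}$, which proves the first bound.

For the second, assume $V^T\theta\ne0$ and condition on $\xi$. Then $\zeta_j$ is a constant plus $r_j\sin h_j$, where $r_j=\sqrt e\,\sigma_2(1+\tilde O(\delta))$. Let $\hat\omega=V^T\theta/\|V^T\theta\|$ and $a=V\hat\omega$, so that $|a_j|\le1$.

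The integrand is entire in $\xi'$ and bounded on horizontal strips, so we may shift $\xi'$ to $\xi'+i\hat\omega$. This multiplies the modulus of the Gaussian density by $e^{1/2}$. For bounded complex $\zeta$,
$$|\cos\theta_j+i\zeta\sin\theta_j|\le\exp(-\theta_j\operatorname{Im}\zeta+C\theta_j^2).$$
So the conditional expectation has modulus at most $e^{1/2+C\|\theta\|^2}\,\mathbb E_{\xi'}e^{-\Psi}$, where
$$\Psi=\sum_jb_j\cos h_j,\qquad b_j=\theta_jr_j\sinh a_j.$$
By (V2), $|\langle v_j,v_l\rangle|=\tilde O(k^{-1/2})$ for $j\ne l$. Together with $\|a\|^2\le Cd/k$, this gives
$$\|\nabla\Psi\|^2\le\|b\|^2+\tilde O(k^{-1/2})\|b\|_1^2\le C\|\theta\|^2.$$
Since $\sinh a_j=a_j+O(|a_j|^3)$, (V3) gives
$$\mathbb E\Psi\ge\sigma_2\langle\theta,a\rangle-C\|\theta\|\|a\|_6^3-\tilde O(\delta)\|\theta\|\|a\|\ge\sigma_2\|V^T\theta\|-C\|\theta\|.$$
Gaussian concentration yields $|\varphi(\theta)|\le\exp(C+C\|\theta\|^2-\sigma_2\|V^T\theta\|)$. Now use the first bound. $\square$

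**Lemma 10.** *For every $w\in\mathbb R^d$, $\;|\operatorname{Im}\varphi(A'^Tw)|\le\tilde O(\delta\sqrt k)\|w\|+d^{-80}$.*

**Proof.** Let $\beta=\|w\|$ and $\theta=A'^Tw$. We may assume $0<\beta\le\sqrt{K/k}\le d^{-0.16}$ and $|\varphi(\theta)|\ge d^{-80}$, since otherwise the bound is trivial. Write $\theta=\theta^0+\theta'$ with $\theta^0\in\pi\mathbb Z^n$ and $\|\theta'\|_\infty\le\pi/2$. The bits are odd integers, so
$$\varphi(\theta)=\pm e^{-i\langle\theta^0,m\rangle}\varphi(\theta').\tag{13}$$
Lemma 9 gives $\|\theta'\|\le C\sqrt{\log d}$ and $\|V^T\theta'\|\le C\log d$.

The vector $\theta^0$ has at most $\|\theta^0\|^2$ nonzero entries. Suppose that $K\le p\le p_0$ and $\|\theta^0\|^2\le p/\log^3d$. Then (F4) and (6) give
$$\tfrac12\sqrt p\,\|\theta^0\|\le\|H_p^T\theta^0\|\le C\beta p+\|H_p^T\theta'\|.\tag{14}$$
Initially $\|\theta^0\|^2\le4\|\theta\|^2\le36d^{0.68}$. So (14) applies with $p=p_0$, and it gives $\|\theta^0\|\le Cd^{0.24}$.

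We may therefore apply (14) again with $p=\min(k,\lceil\sqrt k/\beta\rceil)\ge\sqrt d/2$. By (V1), $\|H_p^T\theta'\|\le\|H_k^T\theta'\|\le C\sqrt k\log d$. Hence
$$\|\theta^0\|^2\le C(1+\beta\sqrt k)\log^2d.\tag{15}$$

Suppose first that $\beta\sqrt k\le1$. Then $\|\theta\|\le C\log d$ by (15). By (6) and (V1), $\|V^T\theta\|\le C\beta\sqrt k$. Also $k^{-1/4}\|\theta\|\le3\beta\sqrt d\,k^{-1/4}\le3\beta\sqrt k$. Lemma 8 applied to $\theta$ gives the claim.

Suppose now that $\beta\sqrt k>1$. Lemma 8 applied to $\theta'$ gives $|\operatorname{Im}\varphi(\theta')|=\tilde O(\delta)$. By (15), $|\langle\theta^0,m\rangle|\le\delta\|\theta^0\|^2=\tilde O(\delta\beta\sqrt k)$. The claim follows from (13). $\square$

**Proof of Theorem 5.** It suffices to treat one neuron with $\|w\|=1$, absorbing $\langle w,x_0\rangle$ into its bias $b$. Let
$$\phi(s)=(b+s)_+-(b-s)_+.$$
This function is odd and piecewise linear, with at most two breakpoints and slopes in $[0,2]$. We always have $|\langle w,X\rangle|\le L:=d^2$. Extend $\phi$ from $[-L,L]$ to a continuous $4L$-periodic function by setting $\phi(2L-s)=\phi(s)$. Two integrations by parts show that its sine coefficient at frequency $\pi l/(2L)$ is $O(L/l^2)$, uniformly in $b$.

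Since $\mathbb E\sin(\beta\langle w,X\rangle)=\operatorname{Im}\varphi(\beta A'^Tw)$, Lemma 10 gives
$$|\mathbb E\phi(\langle w,X\rangle)|\le\sum_{l\le L}\frac{CL}{l^2}\Big(\tilde O(\delta\sqrt k)\frac lL+d^{-80}\Big)+\sum_{l>L}\frac{CL}{l^2}=\tilde O(\delta\sqrt k).$$
Summing over the neurons with coefficients $|a_j|\|w_j\|$ completes the proof. $\square$

## 5 Why the exponent is $1/6$

This section is an informal summary that ignores logarithms. The fragile rule $(A^{-1}x)_d$ depends heavily on the weakest singular directions of $A$. Dropping $K$ of them lowers its weight to $K^{-1/2}$, but introduces an error as large as $\sqrt K$ on some data points.

A non-linear network can estimate this error from the fractional parts of the coordinates of $z$, computed with $k$ directions dropped. The estimate costs weight $\sqrt{K/k}$, and its worst-case error is $\sqrt{Kk/d}$. Correctness requires $k\lesssim d/K$, so the total weight is about
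$$K^{-1/2}+K/\sqrt d.$$
This is smallest at $K=d^{1/3}$, where the radius is $\sqrt K=d^{1/6}$. Beyond that point, repairing the decision costs more weight than the more robust linear feature saves. Theorem 5 shows that no other choice of neurons improves the exponent.

## 6 Conclusion

On the task of [1, Theorem 6], weight decay selects non-linear networks with robustness radius $d^{1/6+o(1)}$. This is a fraction $d^{-1/3+o(1)}$ of the optimal radius, compared with $d^{-1/2+o(1)}$ for linear networks.

The result has limitations. The radius is a minimum over data points, and we do not show that typical points are equally fragile. Hidden biases are unpenalized. We describe near-minimizers of the objective and do not prove that gradient descent finds them. The estimates are asymptotic and make no prediction at the small dimensions tested in [1]. The corresponding exponent for deeper networks remains open.
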